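\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nout}{\mathcal{N}^{\mathrm{out}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Exponential convergence of Newton-Raphson Consensus for general convex costs under asynchronous and lossy communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
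Newton-Raphson consensus is known to converge exponentially over directed, asynchronous and lossy networks if the local costs are twice differentiable and strongly convex and the initial estimate is near the minimizer. We remove all three requirements by running the same consensus protocol on slowly varying barrier models of the costs. The resulting algorithm drives the optimality and feasibility errors to zero exponentially, from every initial estimate, for all closed convex costs that admit a primal-dual solution. The costs may be nonsmooth, may have no curvature and may include private constraints. The admissible range of the only tuning parameter and the convergence rate are explicit. With the universal barrier, they depend only on the network and on the dimension, and not on the costs. There is no inner loop, and each packet is two scalars longer than in the original scheme.
\end{abstract}

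\section{Introduction}\label{sec:intro}

Agents that minimize a sum of private costs over a wireless network usually have no common clock, use one-way links and do not learn which of their packets arrived. Several algorithms now converge exponentially in these conditions. Their guarantees, however, rest on the smoothness and on the curvature of the costs. They deteriorate when the problem is badly conditioned, and they do not cover problems as common as regression with absolute deviations under private constraints.

One family of methods tracks the gradient of the global cost. Tian, Sun and Scutari~\cite{tian} proved global exponential convergence on directed graphs with asynchronous updates, bounded delays and packet losses, when the gradients are Lipschitz and the sum is strongly convex. Related exponential rates, again for smooth costs under a curvature condition, were obtained for asynchronous push-pull iterations~\cite{zhang}, for a dual method~\cite{pang} and for tracking based on the Alternating Direction Method of Multipliers~\cite{carnevale}. All these rates depend on the conditioning of the costs.

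A second family accepts nonsmooth costs. The optimal dimension-free rates of first-order methods are then polynomial, already in synchronous networks~\cite{scaman}. Cutting-plane consensus~\cite{burger} handles general convex problems and asynchronous directed communication, with an asymptotic guarantee. The recent gossip method of~\cite{vanelst} converges exponentially when the costs are piecewise linear-quadratic, but it relies on two-way exchanges.

Interior-point methods are insensitive to conditioning, and they have been adapted to separable problems~\cite{necoara,pakazad,engelmann}. In these works each Newton system is solved through a coordinator, by message passing on a tree or by a synchronized inner iteration. None of these mechanisms is part of a broadcast protocol without acknowledgments.

Closest to this paper are the methods that obtain the Newton step from average consensus~\cite{varagnolo}. Carli, Notarstefano, Schenato and Varagnolo~\cite{carli} analyzed a robust asynchronous Newton-Raphson Consensus (ra-NRC); see also the journal version~\cite{bof}. Their main theorem concerns $\mathcal C^2$ and strongly convex costs. It states that there are a neighborhood of the minimizer and a critical step size, both dependent on the costs, within which ra-NRC converges exponentially. Without strong convexity, the regularized Newton tracking method of~\cite{hu} reaches accuracy $\eta$ in $O(\eta^{-1}\log(1/\eta))$ rounds. It assumes smooth costs, bounded iterates and a synchronous undirected network.

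We are not aware of a published algorithm for the communication model of~\cite{carli} that converges exponentially for general convex costs. Nor do we know one whose guaranteed rate is uniform over the strongly convex costs. This paper provides an algorithm with both properties.

Our first contribution is a modification of ra-NRC that keeps its consensus layer and changes the signals fed to it. Each node replaces its cost with a regularized barrier model, takes one Newton step per wake-up, and sharpens the model at the pace of a logical clock. This also addresses two directions left open in the conclusions of~\cite{carli}, namely distributed interior-point methods and equality constraints.

Our second contribution is Theorem~\ref{thm:main}, which gives global exponential convergence under the communication assumptions of~\cite{carli}. On a given network, accuracy $\eta$ is reached after $O(\sqrt n\log(C'/\eta))$ broadcasts, where $n$ is the dimension. The costs and the initial estimate enter only through $C'$. The main step of the proof bounds the consensus errors in the norm of the current global Hessian, with constants that do not involve the costs. The price of this generality is that a node must evaluate derivatives of a barrier for its cost, and not of the cost itself.

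Several ingredients come from earlier work. The consensus layer is that of~\cite{carli}, which combines push-sum~\cite{benezit} with running sums~\cite{hadjicostis}. Self-concordance, path following and the universal barrier are due to Nesterov and Nemirovskii~\cite{nn}, and the sharp parameter of that barrier to Lee and Yue~\cite{leeyue}. Separate barriers for the summands of a nonsmooth cost appear in~\cite{dong}. A primal-dual regularization that vanishes with the barrier weight is used in~\cite{pougkakiotis}. Our scale variable was suggested by the homogenizing variable of self-dual embeddings~\cite{ye}, and the clock is Lamport's~\cite{lamport}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:informal} explains informally why the algorithm works, Section~\ref{sec:theory} gives the convergence results, and Section~\ref{sec:examples} applies them to two examples. All proofs are in the Appendix.

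\section{Problem Formulation and Assumptions}\label{sec:problem}

\paragraph*{Problem formulation.} A group of $N\ge2$ nodes has to solve
\begin{equation}\label{eq:problem}
f^*:=\min_{x\in\R^n} f(x),\qquad f:=\sum_{i=1}^N f_i ,
\end{equation}
where $f_i:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and is private to node $i$. The value $+\infty$ encodes constraints. Our only further hypothesis on the costs is that a primal-dual solution exists: there are $x^*,\zeta_1,\dots,\zeta_N\in\R^n$ with
\begin{equation}\label{eq:kkt}
\zeta_i\in\partial f_i(x^*),\qquad \textstyle\sum_i\zeta_i=0 .
\end{equation}
Every minimizer $x^*$ with finite cost satisfies~\eqref{eq:kkt} for suitable $\zeta_i$ if the costs are all finite-valued, or are all polyhedral, or have domains whose relative interiors intersect~\cite[Thm.~23.8]{rockafellar}.

\paragraph*{Description of the costs.} Let $K$ be a closed convex set with nonempty interior and let $\nu\ge1$. A \emph{$\nu$-barrier} for $K$ is a convex $\mathcal C^3$ function $B$ on $\inte K$ that tends to $+\infty$ at every boundary point and satisfies
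\[
|D^3B(w)[v,v,v]|\le 2\|v\|_w^3,\qquad |\ip{\nabla B(w)}{v}|\le\sqrt\nu\,\|v\|_w,\qquad
\|v\|_w:=\ip{\nabla^2B(w)v}{v}^{1/2}.
\]
Its Hessian may be singular. Node $i$ describes its cost by such a set $K_i\subseteq\R^{n_i}$, a $\nu$-barrier $B_i$ for it, and affine maps $P_i:\R^{n_i}\to\R^n$ and $c_i:\R^{n_i}\to\R$ such that
\begin{equation}\label{eq:rep}
f_i(u)=\min\{c_i(w)\;:\;w\in K_i,\ P_i(w)=u\}.
\end{equation}
The minimum is required to be attained when the set is nonempty. The bound $\nu$ is common to all nodes.

\emph{Every proper closed convex cost has such a description with $\nu=n+1$.} Indeed, let $K_i$ be the epigraph of $f_i$ inside its affine hull, and let $P_i$ and $c_i$ be the two coordinate maps. In suitable coordinates $K_i=K'\times\R^l$, where $K'$ contains no line and has dimension between $1$ and $n+1$. By~\cite[Thm.~2]{leeyue}, the universal barrier of a $d$-dimensional convex set with nonempty interior and no lines is a $d$-barrier. It suffices to compose this barrier with the projection onto $K'$.

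\paragraph*{Assumptions on the network.} We use the model of~\cite{carli}. The nodes are the vertices of a fixed, strongly connected directed graph without self-loops, and $\Nout_i$ is the set of out-neighbors of $i$. At each event $t=1,2,\dots$ one node $\sigma(t)$ wakes up, computes and broadcasts a packet. Each out-neighbor either receives this packet or misses it, and the sender is not told which. A node knows its out-degree and can distinguish its in-neighbors. It does not know $t$. There is no leader and no routing, and the number of scalars in a packet may depend only on $n$.

We write $|\cdot|$ for the Euclidean norm and $\|v\|_Q:=(v^TQv)^{1/2}$. The notation $\pm Z\preceq Q$ means $-Q\preceq Z\preceq Q$. The argument $(t)$ denotes the value of a variable after event $t$.

\section{The barrier Newton-Raphson Consensus Algorithm}\label{sec:alg}

The algorithm has one tuning parameter $\varepsilon>0$, from which we define
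\[
\gamma:=\sqrt{\varepsilon/\nu},\qquad \vartheta(k):=\min\big\{1,\ e^{(1-\varepsilon k)/\sqrt\nu}\big\}.
\]
Node $i$ works with pairs $\xi=(x,w)\in\R^n\times\inte K_i$ and with the surrogate cost
\begin{equation}\label{eq:W}
W_i(\xi;\theta,\mu):=c_i(w)+\mu B_i(w)+\tfrac12q_i(\xi;\theta),\qquad
q_i(\xi;\theta):=\frac{|x-P_i(w)|^2}{\kappa_i\theta}+\kappa_i\theta\,|\xi-a_i|^2 .
\end{equation}
The constants $\kappa_i\ge1$ and $a_i$ are set locally at initialization. The node stores the following variables:
\begin{itemize}
\item $\xi_i=(x_i,w_i)$, where $x_i$ is its estimate of a minimizer and $w_i$ is never transmitted;
\item a logical clock $k_i$ and a scale $M_i$, both spread by max-consensus;
\item the weights $\theta_i$ and $\mu_i$ currently used in~\eqref{eq:W}, and $\rho_i:=(q_i(\xi_i;\theta_i)/\theta_i)^{1/2}$;
\item the \emph{local model}, that is, the gradient $p_i$ and the Hessian $Q_i\succ0$ of $W_i(\cdot\,;\theta_i,\mu_i)$ at $\xi_i$;
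\item the consensus variables of ra-NRC: the trackers $y_i,z_i$, their running sums $b_{i,y},b_{i,z}$, and the last running sums $r_{i,y}^{(j)},r_{i,z}^{(j)}$ heard from each in-neighbor $j$.
\end{itemize}
The signals given to the consensus layer are obtained by eliminating $w$ from the local model. Omitting the index $i$, and splitting $p$ and $Q$ into their $x$ and $w$ blocks, we set
\begin{equation}\label{eq:gh}
\begin{gathered}
h:=Q_{xx}-Q_{xw}Q_{ww}^{-1}Q_{wx},\qquad g:=hx-p_x+Q_{xw}Q_{ww}^{-1}p_w,\\
\Xi(v):=\big(v,\ w-Q_{ww}^{-1}(p_w+Q_{wx}(v-x))\big).
\end{gathered}
\end{equation}
Thus $\Xi(v)$ minimizes the second-order expansion of $W$ among the pairs with first component $v$. The procedure is listed in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{barrier Newton-Raphson Consensus}\label{alg}
\begin{algorithmic}[1]
\State when node $i$ wakes up, it takes a Newton step with its stored model and advances its weights:
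\[
\xi_i\leftarrow\Xi_i(z_i^{-1}y_i),\qquad k_i\leftarrow k_i+1,\qquad \theta_i\leftarrow\vartheta(k_i),\qquad \mu_i\leftarrow\theta_iM_i
\]
\State it saves $g_i^{\rm old}\leftarrow g_i$ and $h_i^{\rm old}\leftarrow h_i$, recomputes $p_i,Q_i,g_i,h_i,\rho_i$, and sets
\begin{gather*}
M_i\leftarrow\max\{M_i,\gamma^2\rho_i^2\},\qquad
y_i\leftarrow\frac{y_i+g_i-g_i^{\rm old}}{|\Nout_i|+1},\qquad
z_i\leftarrow\frac{z_i+h_i-h_i^{\rm old}}{|\Nout_i|+1},\\
b_{i,y}\leftarrow b_{i,y}+y_i,\qquad b_{i,z}\leftarrow b_{i,z}+z_i
\end{gather*}
\State it broadcasts $(b_{i,y},b_{i,z},k_i,M_i)$
\State each $j\in\Nout_i$ that receives the packet sets
\begin{gather*}
y_j\leftarrow y_j+b_{i,y}-r_{j,y}^{(i)},\qquad z_j\leftarrow z_j+b_{i,z}-r_{j,z}^{(i)},\qquad
r_{j,y}^{(i)}\leftarrow b_{i,y},\qquad r_{j,z}^{(i)}\leftarrow b_{i,z},\\
k_j\leftarrow\max\{k_j,k_i\},\qquad M_j\leftarrow\max\{M_j,M_i\}
\end{gather*}
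\end{algorithmic}
\end{algorithm}

\paragraph*{Initialization.} As in~\cite{carli}, the nodes start from a common $x^o\in\R^n$, for instance the origin. This point may violate every constraint. Node $i$ picks any $w_i^o\in\inte K_i$ and sets $\xi_i=\xi_i^o:=(x^o,w_i^o)$. Let $v_i'$ and $v_i''$ be the gradients with respect to $\xi$, at $\xi_i^o$, of $c_i(w)+B_i(w)$ and of $\frac12|x-P_i(w)|^2$, respectively. The node fixes
\[
\kappa_i:=1+|x^o-P_i(w_i^o)|^2+(|v_i'|+|v_i''|)^2,\qquad
a_i:=\xi_i^o+\kappa_i^{-1}v_i'+\kappa_i^{-2}v_i'' .
\]
It then sets $k_i=0$, $\theta_i=\mu_i=M_i=1$, $y_i=g_i$, $z_i=h_i$, and all running sums to zero. Substitution in~\eqref{eq:W} and~\eqref{eq:gh} gives
\begin{equation}\label{eq:init}
p_i(0)=0,\qquad g_i(0)=h_i(0)x^o,\qquad \rho_i(0)\le1 .
\end{equation}

\section{Informal description of the convergence mechanism}\label{sec:informal}

This section is a guide to the proof and is not used in it. As in ra-NRC, there are a fast and a slow dynamics. Here the Newton steps are undamped and belong to the fast one, while $\varepsilon$ sets the speed at which the surrogate costs change.

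\subsection{Intuitions behind the fast dynamics}

The ratio $z_i^{-1}y_i$ follows the Newton point $\hat x:=H^{-1}\sum_jg_j$, where $H:=\sum_jh_j$. Its error is a fading sum of past changes of the affine maps $v\mapsto h_jv-g_j$. It therefore does not depend on the size of the local gradients, which need not vanish at the optimum. By self-concordance, each change is small in the norm defined by $h_j^{-1}$. Since $h_j\preceq H$, it is at least as small in the norm defined by $H^{-1}$, which is the one that matters for the global Newton step. No comparison with the Euclidean norm is made, and so no condition number appears.

\subsection{Intuitions behind the slow dynamics}

At the start, $\xi_i^o$ minimizes the surrogate of node $i$, so the network is exactly at the minimizer of the sum of the surrogates. As the clocks advance, the barriers and the regularization fade, and the penalty on $x-P_i(w)$ stiffens. The minimizer then moves towards a solution of~\eqref{eq:problem}, with an error proportional to the weights. The nodes need not agree on these weights. It is enough that their ratios stay near one, which max-consensus ensures.

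\subsection{Intuitions behind the global convergence}

A relative change $\varepsilon/\sqrt\nu$ of $\theta_i$ perturbs the normalized local gradient by about $\varepsilon\rho_i/\sqrt{\nu M_i}$. If $M_i$ were constant, this would be too large whenever the solution is far from $x^o$. The rule $M_i\ge\gamma^2\rho_i^2$ keeps the perturbation of order $\sqrt\varepsilon$. It also closes a feedback loop, because a larger scale strengthens the barriers and may increase $\rho_i$. A duality argument shows that the gain of this loop is $O(N\varepsilon)$. Hence the scales stay bounded, and $\mu_i=\theta_iM_i$ decays at the same rate as $\theta_i$.

\section{Theoretical analysis of the barrier Newton-Raphson Consensus}\label{sec:theory}

We make the same two assumptions on the communications as~\cite{carli}.

\begin{assumption}[Persistent activations]\label{ass:tau}
There is an integer $\tau$ such that every node wakes up during any $\tau$ consecutive events.
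\end{assumption}

\begin{assumption}[Bounded runs of losses]\label{ass:L}
There is an integer $L$ such that, on every edge, at least one of any $L$ consecutive packets is received.
\end{assumption}

The network enters the result through $\tau$ and the constants
\[
D:=NL\tau,\qquad \Theta:=2DN^D .
\]
To describe the role of the costs, fix a solution of~\eqref{eq:kkt}. Let $w_j^*$ attain the minimum in~\eqref{eq:rep} for $u=x^*$, put $\xi_j^*:=(x^*,w_j^*)$, and define
\[
R^2:=\sum_{j=1}^N\kappa_j\big(|\xi_j^*-a_j|^2+|\zeta_j|^2\big),\qquad C:=10N\nu+2R^2 .
\]
Since $\kappa_j|a_j-\xi_j^o|^2\le1$, the number $R$ measures a weighted distance from the initial point to a primal-dual solution. The nodes need no bound on it.

\begin{theorem}\label{thm:main}
Consider the setting of Section~\ref{sec:problem} under Assumptions~\ref{ass:tau} and~\ref{ass:L}, and let
\[
0<\varepsilon\le\varepsilon_c:=\Theta^{-16},\qquad \lambda:=\exp\Big(-\frac{\varepsilon}{\tau\sqrt\nu}\Big).
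\]
Then Algorithm~\ref{alg} is well defined for every $x^o\in\R^n$ and all $w_i^o\in\inte K_i$, in the sense that $z_i(t)\succ0$ and $w_i(t)\in\inte K_i$ at all times. Moreover, for every node $i$ and every $t\ge0$ there are points $u_1,\dots,u_N\in\R^n$ such that
\begin{equation}\label{eq:main}
|u_j-x_i(t)|\le9\sqrt{\kappa_jC}\;\lambda^t\quad(j=1,\dots,N),\qquad
\Big|\sum_{j=1}^Nf_j(u_j)-f^*\Big|\le15\,C\lambda^t .
\end{equation}
In particular, with $\nu=n+1$, the same $\varepsilon_c$ and the same $\lambda$ serve all proper closed convex costs that satisfy~\eqref{eq:kkt}.
\end{theorem}

\begin{proof}
See parts A--D of the Appendix.
\end{proof}

The points $u_j$ are needed because $x_i(t)$ may violate the constraints by an exponentially small amount. In more familiar terms, the theorem has the following consequences.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, let $X^*$ be the set of minimizers of $f$. For every node $i$:
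\begin{enumerate}
\item the sequence $x_i(t)$ is bounded and $\dist(x_i(t),X^*)\to0$;
\item if all costs are finite-valued, then $f(x_i(t))-f^*=O(\lambda^t)$;
\item if, in addition, there is $\alpha\geq1$ such that on each bounded set $f-f^*$ is at least a positive multiple of $\dist(\cdot,X^*)^\alpha$, then $\dist(x_i(t),X^*)=O(\lambda^{t/\alpha})$;
\item if one cost $f_j$ is strongly convex with modulus $c_0>0$, then, with no further condition on the others,
\[
|x_i(t)-x^*|\le\sqrt{12C/c_0}\;\lambda^{t/2}+9\sqrt{\kappa_jC}\;\lambda^t .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See part E of the Appendix.
\end{proof}

\begin{remark}
Item (iv) covers the costs of~\cite{carli}. For them it gives the same type of estimate as the main theorem of that paper, but from every initial point, and with a threshold and a rate that do not depend on the costs. The guarantee concerns Algorithm~\ref{alg} and not the unmodified ra-NRC. Section~\ref{sec:examples} shows that the latter can fail without strong convexity.
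\end{remark}

\begin{remark}
The value of $\varepsilon_c$ is a worst-case one and is very small. The proof allows $\Theta$ to be any number at least $\max\{100,D+1\}$ for which the mixing estimate~\eqref{eq:mix} holds along the actual sequence of events. We do not claim that $\lambda$ improves on known rates for well-conditioned smooth costs.
\end{remark}

\begin{remark}
A wake-up requires one evaluation of $\nabla B_i$ and $\nabla^2B_i$, followed by linear algebra, which we assume exact. The universal barrier is defined by an integral and can be expensive. For an unstructured cost, therefore, Theorem~\ref{thm:main} bounds the communication and not the local computing time. Also, when $X^*$ is not a singleton, every estimate is nearly optimal, but we do not assert that the estimates converge to a common point.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Robust regression with private equality constraints}

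Suppose that node $i$ owns at most $J$ samples $(\chi_l,d_l)$. Its cost is $\sum_l|d_l-\chi_l^Tx|$ on a private affine set $\{u_i^0+V_iv\}$ and $+\infty$ elsewhere. Take $w=(v,s)$, $P_i(w)=u_i^0+V_iv$ and $c_i(w)=\sum_ls_l$. Let $K_i$ be given by the inequalities $s_l\ge|d_l-\chi_l^TP_i(w)|$, with the $2J$-barrier
\[
B_i(w)=-\sum_l\log\big(s_l^2-(d_l-\chi_l^TP_i(w))^2\big).
\]
The costs are polyhedral and nonnegative, so~\eqref{eq:kkt} holds as soon as the affine sets have a common point. No node needs to know such a point. Theorem~\ref{thm:main} gives $\lambda=\exp(-\varepsilon/(\tau\sqrt{2J}))$, whatever the values of the data.

\subsection{A degenerate minimum}

Let $n=1$ and $f_i(x)=(x-1)^4$ for all $i$. The ra-NRC of~\cite{carli} feeds $g_i=f_i''(x_i)x_i-f_i'(x_i)$ to the tracker $y_i$, and updates $x_i\leftarrow(1-\varepsilon)x_i+\varepsilon y_i/\max\{z_i,c\}$ with a threshold $c>0$. Suppose that all $x_i$ tend to $1$. Then all $g_i$ tend to $0$, and the mixing estimate~\eqref{eq:mix} implies $y_i\to0$. Passing to the limit in the update gives $1=1-\varepsilon$. Hence ra-NRC does not converge to the minimizer for any $\varepsilon\in(0,1]$, any threshold and any initial estimate.

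For Algorithm~\ref{alg}, take $w=(u,v,s)$, $P_i(w)=u$, $c_i(w)=s$ and the $2$-barrier $-\log(v-(u-1)^2)-\log(s-v^2)$. Corollary~\ref{cor}(iii) then gives $|x_i(t)-1|=O(\lambda^{t/4})$.

\section{Conclusions}

The consensus protocol of ra-NRC can support exponential convergence without smoothness, strong convexity or a good initial estimate. When it is fed with barrier models of the costs, its errors can be controlled in the norm of the global Hessian. The rate is then determined by the network and by the barrier parameter, which never has to exceed $n+1$.

Our analysis leaves several questions open. The dependence of $\varepsilon_c$ on the network has not been optimized, and the algorithm has not been tested numerically. It would also be useful to know whether a rate independent of the costs can be kept in this model with packets of $O(n)$ scalars, or with a bounded number of subgradient evaluations per wake-up.

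\section*{Appendix}
\setcounter{subsection}{0}

Throughout, $\varepsilon\le\Theta^{-16}$ and $\Theta\ge\max\{100,D+1\}$, so that $\Theta\geq N$ and $\Theta\geq\tau$. We put
\[
\beta:=\Theta\sqrt\varepsilon\le\Theta^{-7},\qquad \delta:=\Theta^3\beta\le\Theta^{-4},
\]
and note that
\begin{equation}\label{eq:small}
10\delta^2\le\beta,\qquad \Theta\gamma=\beta/\sqrt\nu,\qquad \Theta\varepsilon/\sqrt\nu=\beta\gamma\le\beta/\sqrt\nu .
\end{equation}

\subsection{The communication layer}

Let $\Delta g(s)$ and $\Delta h(s)$ be the changes of $g_{\sigma(s)}$ and $h_{\sigma(s)}$ at event $s$. The first lemma is the usual ergodicity property of running-sum consensus~\cite{hadjicostis,bof,tian}. We prove it in order to fix the constants.

\begin{lemma}\label{lem:mix}
There are numbers $\pi_i(t)\in(0,1]$ and $\omega_{ij}(t,s)\ge-1$, determined by the activations and the losses, such that $\sum_j\omega_{ij}(t,0)=0$,
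\begin{equation}\label{eq:mix}
|\omega_{ij}(t,s)|\le\Theta e^{-(t-s)/\Theta}\qquad(0\le s\le t),
\end{equation}
and
\begin{equation}\label{eq:lin}
\frac{y_i(t)}{\pi_i(t)}=\sum_jg_j(t)+\sum_j\omega_{ij}(t,0)g_j(0)+\sum_{s=1}^t\omega_{i\sigma(s)}(t,s-1)\Delta g(s).
\end{equation}
The same identity holds with $(z,h)$ in place of $(y,g)$.
\end{lemma}

\begin{proof}
Add to the variables $y_i$ one coordinate $b_{i,y}-r_{j,y}^{(i)}$ for each edge $(i,j)$. At event $t$, the increment $\Delta g(t)$ is added to coordinate $\sigma(t)$. This coordinate is then split evenly between itself and its outgoing edges, and each edge that delivers the packet is emptied into its head. The last two operations form a column-stochastic matrix $A(t)$. Its nonzero entries are at least $1/N$, and its diagonal is positive at the nodes. Put $\Phi(t,s):=A(t)\cdots A(s+1)$, with $\Phi(t,t):=I$.

Every edge delivers a packet in any $L\tau$ consecutive events. So a positive part of the mass in any coordinate is at some node after $L\tau$ events, and at every node after $(N-1)L\tau$ more. Hence all entries in the node rows of $\Phi(s+D,s)$ are at least $N^{-D}$. It follows that this matrix contracts the $\ell^1$ norm of zero-sum vectors by the factor $1-N^{-D}$.

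Let $\pi(0)$ be the uniform distribution on the nodes and $\pi(t):=\Phi(t,0)\pi(0)$. For a node $i$ we have $\pi_i(t)\ge N^{-D}$: this follows from the positive rows if $t\ge D$, and from $\pi_i(t)\ge N^{-t-1}$ if $t<D$. Applying the contraction to the difference between the $j$-th unit vector and $\pi(s)$ gives
\[
|\Phi_{ij}(t,s)-\pi_i(t)|\le(1-N^{-D})^{\lfloor(t-s)/D\rfloor}\le2e^{-(t-s)/(DN^D)} .
\]
Thus $\omega_{ij}(t,s):=\Phi_{ij}(t,s)/\pi_i(t)-1$ satisfies~\eqref{eq:mix}, and $\sum_j\omega_{ij}(t,0)=0$ by the definition of $\pi(t)$. Finally,
\[
y_i(t)=\sum_j\Phi_{ij}(t,0)g_j(0)+\sum_{s=1}^t\Phi_{i\sigma(s)}(t,s-1)\Delta g(s),
\]
which is~\eqref{eq:lin}.
\end{proof}

We turn to the max-consensus variables. Define
\[
\bar\theta(t):=\vartheta\big(\max_ik_i(t)\big),\qquad \bar M(t):=\max_iM_i(t),\qquad \bar\mu(t):=\bar\theta(t)\bar M(t),
\]
with value $1$ for $t<0$. Let $m_i:=\mu_i/\theta_i$ be the scale that node $i$ read at its last wake-up. The largest clock grows by at most one per event, and each node wakes up at least $\lfloor t/\tau\rfloor$ times in $t$ events. Therefore
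\begin{equation}\label{eq:theta}
e^{-\varepsilon/\sqrt\nu}\,\bar\theta(t-1)\le\bar\theta(t)\le\bar\theta(t-1),\qquad
\bar\theta(t)\le e^{1+\varepsilon}\lambda^t\le3\lambda^t .
\end{equation}
The variables $k_i$ and $M_i$ are nondecreasing. A maximum reaches every node within $(N-1)L\tau$ events, and is read at a wake-up within $\tau$ more. Hence
\begin{equation}\label{eq:flood}
\bar\theta(t)\le\theta_i(t)\le\bar\theta(t-D),\qquad \bar M(t-D)\le m_i(t)\le\bar M(t).
\end{equation}

\subsection{One local update}

In this part we omit the node index. We use two standard properties of a $\nu$-barrier~\cite[Thm.~2.1.1 and Prop.~2.3.2]{nn}. Let $w\in\inte K$. First, if $\|v\|_w\le d<1$, then $w+v\in\inte K$ and
\begin{equation}\label{eq:dikin}
(1-d)^2\nabla^2B(w)\preceq\nabla^2B(w+v)\preceq(1-d)^{-2}\nabla^2B(w).
\end{equation}
Second, $\ip{\nabla B(w)}{w'-w}\le\nu$ for all $w'\in K$. Integrating~\eqref{eq:dikin} along the segment gives, for every $v'$,
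\begin{equation}\label{eq:taylor}
|\ip{\nabla B(w+v)-\nabla B(w)-\nabla^2B(w)v}{v'}|\le\frac{d^2}{1-d}\,\|v'\|_w .
\end{equation}
We also need the inequality
\begin{equation}\label{eq:semi}
\ip{\nabla B(w)}{w'-w}+\|w'-w\|_w\le4\nu\qquad(w'\in K).
\end{equation}
To check it, let $\psi(s):=B(w+s(w'-w))$ and $r:=\|w'-w\|_w$. We may assume $r>0$. By self-concordance $(\psi'')^{-1/2}$ is $1$-Lipschitz, so $\psi''(s)\ge r^2/(1+rs)^2$ and $\psi'(\frac12)\ge\psi'(0)+r-2$. The second property, applied at the midpoint, gives $\psi'(\frac12)\le2\nu$. Since $\nu\ge1$, \eqref{eq:semi} follows.

Let $\ell(v):=hv-g$. Block elimination in~\eqref{eq:gh} gives $h\succ0$ and, for all $v,v'$ and $e=(e_x,e_w)$,
\begin{gather}
p+Q(\Xi(v)-\xi)=(\ell(v),0),\label{eq:s1}\\
\|\Xi(v)-\xi\|_Q^2=\|v-x\|_h^2+\|p_w\|_{Q_{ww}^{-1}}^2,\qquad \|\Xi(v)-\Xi(v')\|_Q=\|v-v'\|_h,\label{eq:s2}\\
\|e\|_{Q^{-1}}^2=\|e_x-Q_{xw}Q_{ww}^{-1}e_w\|_{h^{-1}}^2+\|e_w\|_{Q_{ww}^{-1}}^2 .\label{eq:s3}
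\end{gather}
We regard $B$ and $c$ as functions of $\xi$, so that $Q=\mu\nabla^2B(w)+S$ with $S:=\frac12\nabla^2q(\cdot\,;\theta)$. The function $q(\cdot\,;\theta)$ is the squared norm of an affine map, and $S\preceq Q$. Therefore
\begin{equation}\label{eq:lip}
\big|\sqrt{q(\xi';\theta)}-\sqrt{q(\xi'';\theta)}\big|\le\|\xi'-\xi''\|_Q\qquad\text{for all }\xi',\xi''.
\end{equation}

\begin{lemma}\label{lem:local}
Let a node move from $(\xi,\theta,\mu)$ to $(\xi^+,\theta^+,\mu^+)$, where $\xi^+=\Xi(x^+)$, and mark all new quantities with $+$. Suppose that, for some $d\le1/100$,
\[
\|\xi^+-\xi\|_Q\le d\sqrt\mu,\qquad
\Big|\log\frac{\theta^+}{\theta}\Big|\le\beta\gamma,\qquad
\Big|\log\frac{\mu^+}{\mu}\Big|\le\frac{\beta}{\sqrt\nu},\qquad
\gamma^2q(\xi;\theta)\le2\mu .
\]
Then $w^+\in\inte K$ and
\begin{enumerate}
\item $\pm(h^+-h)\preceq3(d+\beta)h$;
\item $\|\ell^+(x^+)-\ell(x^+)\|_{(h^+)^{-1}}$ and $\|p_w^+\|_{(Q^+_{ww})^{-1}}$ are both at most $3(d^2+\beta)\sqrt\mu$;
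\item $\rho^+\le e^{\beta\gamma}\big(\rho+d\sqrt{\mu/\theta}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|w^+-w\|_w\le d$, so $w^+\in\inte K$. Passing from $\theta$ to $\theta^+$ multiplies each of the two terms of $q$ by a factor in $[e^{-\beta\gamma},e^{\beta\gamma}]$. Together with~\eqref{eq:dikin}, this gives
\[
e^{-\beta}(1-d)^2Q\preceq Q^+\preceq e^{\beta}(1-d)^{-2}Q,
\]
and hence $\pm(Q^+-Q)\preceq3(d+\beta)Q$. The Schur complement is monotone and positively homogeneous, which proves (i). Item (iii) follows from $q(\xi^+;\theta^+)/\theta^+\le e^{2\beta\gamma}q(\xi^+;\theta)/\theta$ and~\eqref{eq:lip}.

For (ii), let $e:=p^+-p-Q(\xi^+-\xi)$. Since $c$ is affine and $q$ is quadratic,
\begin{multline*}
e=\mu\big[\nabla B(w^+)-\nabla B(w)-\nabla^2B(w)(w^+-w)\big]\\
+(\mu^+-\mu)\nabla B(w^+)+\tfrac12\big[\nabla q(\xi^+;\theta^+)-\nabla q(\xi^+;\theta)\big].
\end{multline*}
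Pair $e$ with a vector $v$ such that $\|v\|_Q\le1$. Then $\|v_w\|_w\le\mu^{-1/2}$ and $\|v\|_S\le1$. By~\eqref{eq:taylor}, the first term contributes at most $1.02\,d^2\sqrt\mu$. By the definition of a $\nu$-barrier and~\eqref{eq:dikin}, the second contributes at most
\[
1.01\,\frac{\beta}{\sqrt\nu}\,\mu\sqrt\nu\,\|v_w\|_{w^+}\le1.03\,\beta\sqrt\mu .
\]
By the Cauchy-Schwarz inequality and~\eqref{eq:lip}, the third contributes at most
\[
1.01\,\beta\gamma\sqrt{q(\xi^+;\theta)}\,\|v\|_S\le1.01\,\beta\,(\sqrt2+\gamma d)\sqrt\mu\le1.45\,\beta\sqrt\mu .
\]
Since $Q^+\succeq0.94\,Q$, we obtain $\|e\|_{(Q^+)^{-1}}\le3(d^2+\beta)\sqrt\mu$. By~\eqref{eq:s1}, $p^+=(\ell(x^+),0)+e$. Hence $p_w^+=e_w$ and, by~\eqref{eq:gh},
\[
\ell^+(x^+)-\ell(x^+)=e_x-Q^+_{xw}(Q^+_{ww})^{-1}e_w .
\]
Identity~\eqref{eq:s3} for $Q^+$ now gives (ii).
\end{proof}

\subsection{Tracking of the Newton point}

Define
\[
H(t):=\sum_jh_j(t),\qquad \hat x(t):=H(t)^{-1}\sum_jg_j(t),\qquad
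\|v\|_t:=\frac{\|v\|_{H(t)}}{\sqrt{\bar\mu(t)}},\qquad
\|v\|_t^*:=\frac{\|v\|_{H(t)^{-1}}}{\sqrt{\bar\mu(t)}} .
\]
By~\eqref{eq:init}, $\hat x(0)=x^o$. Also $\|H(t)v\|^*_t=\|v\|_t$, and $\pm Z\preceq aH(t)$ implies $\|Zv\|_t^*\le a\|v\|_t$.

We say that $(\mathrm I_t)$ holds if the first $t$ events are well defined, if for $1\le s\le t$
\begin{equation}\label{eq:ind}
\pm\Delta h(s)\preceq10\delta H(s-1),\qquad
\bar M(s)\le e^{\gamma}\bar M(s-1),\qquad
\|\hat x(s)-\hat x(s-1)\|_s\le10\beta,
\end{equation}
and if at all times $0,\dots,t$ the model of every node satisfies
\begin{equation}\label{eq:res}
\|p_w\|_{Q_{ww}^{-1}}\le7\beta\sqrt\mu .
\end{equation}
Under $(\mathrm I_t)$, relations~\eqref{eq:small}, \eqref{eq:theta} and~\eqref{eq:flood} give, at time $t$ and for every $j$,
\begin{equation}\label{eq:comp}
\bar\theta\le\theta_j\le e^{\beta}\bar\theta,\qquad
e^{-\beta}\bar M\le m_j\le\bar M,\qquad
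e^{-\beta}\bar\mu\le\mu_j\le e^{\beta}\bar\mu .
\end{equation}

\begin{lemma}\label{lem:track}
If $(\mathrm I_t)$ holds, then at time $t$, for all nodes $i$ and $j$:
\begin{enumerate}
\item $z_i\succ0$ and $\|z_i^{-1}y_i-\hat x\|_t\le60\Theta^2\beta\le\delta$;
\item $\|x_i-\hat x\|_t\le\delta$;
\item $\|\Xi_j(v)-\xi_j\|_{Q_j}\le3\delta\sqrt{\mu_j}$ whenever $\|v-\hat x\|_t\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:theta} and~\eqref{eq:ind}, $\bar\mu$ changes by a factor of at most $e^\gamma$ per event, in either direction. So $H$ and the two norms change by a factor of at most $e^{20\delta}$ per event. In particular,
\begin{equation}\label{eq:drift}
\|\hat x(t)-\hat x(t-l)\|_t\le10\beta\,l\,e^{20\delta l}\qquad(0\le l\le t).
\end{equation}

(i) Suppose first that $t\le1/\varepsilon$. All clocks are then at most $1/\varepsilon$, so all $\theta_j$ equal $1$. As long as no model has changed, Lemma~\ref{lem:mix} and~\eqref{eq:init} show that $z_i$ is a nonzero nonnegative combination of the matrices $h_j(0)$, and that $y_i=z_ix^o$. Moreover $\Xi_i(x^o)=\xi_i^o$ and $\gamma^2\rho_i^2\le1$, so the next wake-up changes neither a model nor a scale. By induction, $z_i(t)\succ0$ and $z_i(t)^{-1}y_i(t)=x^o=\hat x(t)$.

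Now let $t>1/\varepsilon$. Put $Z:=\sum_j\omega_{ij}(t,0)h_j(0)$ and $\omega_s:=\omega_{i\sigma(s)}(t,s-1)$. Lemma~\ref{lem:mix} and~\eqref{eq:init} give
\begin{align}
\frac{z_i(t)}{\pi_i(t)}&=H(t)+Z+\sum_{s=1}^t\omega_s\Delta h(s),\label{eq:z}\\
\frac{z_i(t)\hat x(t)-y_i(t)}{\pi_i(t)}&=Z\,(\hat x(t)-x^o)+\sum_{s=1}^t\omega_s\big[\Delta h(s)\hat x(t)-\Delta g(s)\big].\label{eq:y}
\end{align}
Write $l:=t-s+1$. Then $\pm\Delta h(s)\preceq10\delta e^{20\delta l}H(t)$. Since $\Delta g(s)=H(s)\hat x(s)-H(s-1)\hat x(s-1)$, the bracket in~\eqref{eq:y} equals
\[
H(s)\big(\hat x(s-1)-\hat x(s)\big)+\Delta h(s)\big(\hat x(t)-\hat x(s-1)\big).
\]
By~\eqref{eq:ind} and~\eqref{eq:drift}, its norm $\|\cdot\|_t^*$ is at most $10\beta e^{40\delta l}(1+10\delta l)\le10\beta e^{50\delta l}$. As $50\delta\le1/(2\Theta)$, estimate~\eqref{eq:mix} gives
\[
\sum_{s=1}^t|\omega_s|e^{50\delta l}\le\Theta\sum_{l\ge1}e^{-l/(2\Theta)}\le2\Theta^2 .
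\]
So the sum in~\eqref{eq:z} lies between $-20\Theta^2\delta H(t)$ and $20\Theta^2\delta H(t)$, and the sum in~\eqref{eq:y} has norm at most $20\Theta^2\beta$.

For the initial terms we have $\pm Z\preceq\Theta e^{-t/\Theta}H(0)\preceq\Theta e^{-t/\Theta+20\delta t}H(t)$. Using $te^{-t/(2\Theta)}\le\Theta$, $t>1/\varepsilon$ and~\eqref{eq:drift}, we get
\[
\pm Z\preceq\Theta^2\varepsilon H(t),\qquad \|Z(\hat x(t)-x^o)\|_t^*\le10\Theta^2\beta .
\]
Hence $z_i(t)/\pi_i(t)\succeq H(t)/2$, and the vector in~\eqref{eq:y} has norm at most $30\Theta^2\beta$. Multiplying this vector by $(z_i(t)/\pi_i(t))^{-1}$ proves (i).

(ii) For some $l\le\tau\le\Theta$, the point $x_i(t)$ is the value of $z_i^{-1}y_i$ at time $t-l$. If node $i$ has not yet woken up, this holds with $l=t$. By (i) at time $t-l$ and~\eqref{eq:drift},
\[
\|x_i(t)-\hat x(t)\|_t\le e^{20\delta\Theta}(60\Theta^2+10\Theta)\beta\le\delta .
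\]

(iii) By~\eqref{eq:s2}, $h_j\preceq H$, (ii), \eqref{eq:res} and~\eqref{eq:comp}, the squared norm is at most $4\delta^2\bar\mu+49\beta^2\mu_j\le9\delta^2\mu_j$.
\end{proof}

\begin{lemma}\label{lem:ind}
$(\mathrm I_t)$ holds for every $t\ge0$.
\end{lemma}

\begin{proof}
$(\mathrm I_0)$ holds by~\eqref{eq:init}. Assume $(\mathrm I_t)$ and let $i=\sigma(t+1)$. Unmarked local variables refer to time $t$. By Lemma~\ref{lem:track}, the point $x^+:=z_i^{-1}y_i$ exists, $\|x^+-\hat x(t)\|_t\le\delta$, and the first hypothesis of Lemma~\ref{lem:local} holds with $d=3\delta$.

The new weights satisfy
\[
\bar\theta(t+1)\le\theta_i^+\le\theta_i\le\bar\theta(t-D),\qquad
\bar M(t-D)\le m_i\le m_i^+\le\bar M(t).
\]
Since $D+1\le\Theta$, relations~\eqref{eq:small}, \eqref{eq:theta} and~\eqref{eq:ind} give $-\beta\gamma\le\log(\theta_i^+/\theta_i)\le0$ and $0\le\log(m_i^+/m_i)\le\beta/\sqrt\nu$. This yields the second and third hypotheses. The fourth follows from $\gamma^2\rho_i^2\le M_i\le\bar M(t)\le2m_i$. So Lemma~\ref{lem:local} applies, and event $t+1$ is well defined.

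Item (i) of that lemma gives $\pm\Delta h(t+1)\preceq3(3\delta+\beta)h_i\preceq10\delta H(t)$. Item (iii) gives
\[
\gamma^2(\rho_i^+)^2\le e^{2\beta\gamma}(1+3\delta\gamma)^2\bar M(t)\le e^\gamma\bar M(t),
\]
so $\bar M(t+1)\le e^\gamma\bar M(t)$. Since $d^2\le\beta$, the bound in item (ii) is at most $6\beta\sqrt{\mu_i}$. This proves~\eqref{eq:res} for node $i$, and the other models have not changed.

It remains to bound the motion of $\hat x$. Because $\sum_j\ell_j(\hat x(t))=0$ at time $t$,
\[
H(t+1)\big(\hat x(t)-\hat x(t+1)\big)=\big[\ell_i^+(x^+)-\ell_i(x^+)\big]+\Delta h(t+1)\big(\hat x(t)-x^+\big).
\]
We have $h_i^+\preceq H(t+1)$ and $\mu_i\le e^{\beta+\gamma}\bar\mu(t+1)$. So, by item (ii), the bracket has norm $\|\cdot\|^*_{t+1}$ at most $7\beta$. The last term has norm at most $e^{20\delta}\,10\delta^2\le2\beta$. Hence $\|\hat x(t+1)-\hat x(t)\|_{t+1}\le10\beta$.
\end{proof}

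\subsection{Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:track} and~\ref{lem:ind}, the algorithm is well defined, and Lemma~\ref{lem:track} and~\eqref{eq:comp} apply at all times. We fix $t$ and omit it. Define the affine functions
\[
G_j(w):=c_j(w)-f_j(x^*)-\ip{\zeta_j}{P_j(w)-x^*}.
\]
By~\eqref{eq:kkt} and~\eqref{eq:rep}, $G_j\ge0$ on $K_j$. Since $\sum_j\zeta_j=0$, for all $v$ and $w'_1,\dots,w'_N$ we have
\begin{equation}\label{eq:G}
\sum_jG_j(w'_j)=\sum_jc_j(w'_j)-f^*+\sum_j\ip{\zeta_j}{v-P_j(w'_j)}.
\end{equation}

\emph{Step 1: a gap estimate at the Newton point.} Let $\hat\xi_j=(\hat x,\hat w_j):=\Xi_j(\hat x)$, $\hat q_j:=q_j(\hat\xi_j;\theta_j)$ and $d_j:=\hat w_j-w_j$. Lemma~\ref{lem:track}(iii) gives $\|d_j\|_{w_j}\le1$. Identity~\eqref{eq:s1} reads
\[
\nabla c_j+\mu_j\big(\nabla B_j(w_j)+\nabla^2B_j(w_j)d_j\big)+\tfrac12\nabla q_j(\hat\xi_j;\theta_j)=(\ell_j(\hat x),0).
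\]
Pair it with $\xi_j^*-\hat\xi_j$ and sum over $j$. The right-hand side gives $\ip{\sum_j\ell_j(\hat x)}{x^*-\hat x}=0$. For the barrier terms, \eqref{eq:semi} gives
\[
\ip{\nabla B_j(w_j)+\nabla^2B_j(w_j)d_j}{w_j^*-w_j-d_j}
\le\ip{\nabla B_j(w_j)}{w_j^*-w_j}+\|w_j^*-w_j\|_{w_j}+\sqrt\nu\le5\nu .
\]
For the quadratic terms, $P_j(w_j^*)=x^*$ gives
\[
\tfrac12\ip{\nabla q_j(\hat\xi_j;\theta_j)}{\xi_j^*-\hat\xi_j}=-\hat q_j+\kappa_j\theta_j\ip{\hat\xi_j-a_j}{\xi_j^*-a_j}.
\]
Using $\sum_jc_j(w_j^*)=f^*$ and~\eqref{eq:G} with $v=\hat x$, we obtain
\[
\sum_j\big(G_j(\hat w_j)+\hat q_j\big)\le5\nu\sum_j\mu_j+\sum_j\Big[\kappa_j\theta_j\ip{\hat\xi_j-a_j}{\xi_j^*-a_j}+\ip{\zeta_j}{\hat x-P_j(\hat w_j)}\Big].
\]
By Young's inequality, the $j$-th bracket is at most $\frac12\hat q_j+\frac12\kappa_j\theta_j(|\xi_j^*-a_j|^2+|\zeta_j|^2)$. Since $\theta_j\le2\bar\theta$ and $\mu_j\le2\bar\theta\bar M$,
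\begin{equation}\label{eq:gap}
\sum_jG_j(\hat w_j)+\frac12\sum_j\hat q_j\le\bar\theta\,\big(10N\nu\bar M+R^2\big).
\end{equation}
All terms on the left are nonnegative, because $\|d_j\|_{w_j}\le3\delta<1$ implies $\hat w_j\in K_j$.

\emph{Step 2: the scale is bounded.} By~\eqref{eq:lip} and Lemma~\ref{lem:track}(iii), $q_j(\xi_j;\theta_j)\le2\hat q_j+18\delta^2\mu_j\le2\hat q_j+\bar\mu$. Dividing by $\theta_j\ge\bar\theta$ and using~\eqref{eq:gap}, we get
\[
\rho_j^2\le41N\nu\bar M+4R^2 .
\]
This holds at every time. At an event at which $\bar M$ increases, its new value is $\gamma^2\rho_j^2$ for the waking node $j$. So this value satisfies $\bar M\le41N\varepsilon\bar M+4\varepsilon R^2/\nu$. Since $82N\varepsilon\le1$, we conclude that at all times
\begin{equation}\label{eq:M}
\bar M\le\max\{1,\ 8\varepsilon R^2/\nu\},\qquad\text{and hence}\qquad 10N\nu\bar M+R^2\le C .
\end{equation}

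\emph{Step 3: from the Newton point to the estimate of node $i$.} Write $\Xi_j(x_i)=(x_i,\tilde w_j)$ and let $u_j:=P_j(\tilde w_j)$. By Lemma~\ref{lem:track}(ii), both $x_i$ and $2\hat x-x_i$ are within $\delta$ of $\hat x$ in the norm $\|\cdot\|_t$. Since $\Xi_j$ is affine, Lemma~\ref{lem:track}(iii) shows that $\tilde w_j$ and $2\hat w_j-\tilde w_j$ both lie in $K_j$. As $G_j$ is affine and nonnegative on $K_j$, we have $0\le G_j(\tilde w_j)\le2G_j(\hat w_j)$. By~\eqref{eq:gap} and~\eqref{eq:M},
\begin{equation}\label{eq:Gfinal}
\sum_jG_j(\tilde w_j)\le2C\bar\theta .
\end{equation}
Next, \eqref{eq:lip} and~\eqref{eq:s2} give
\[
\sum_jq_j(\Xi_j(x_i);\theta_j)\le2\sum_j\hat q_j+2\|x_i-\hat x\|_H^2\le4C\bar\theta+2\delta^2\bar\theta\bar M\le\tfrac92C\bar\theta .
\]
Keeping only the first term of each $q_j$ and using $\theta_j\le2\bar\theta$, we find $\sum_j|x_i-u_j|^2/\kappa_j\le9C\bar\theta^2$. Consequently
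\[
|x_i-u_j|\le3\sqrt{\kappa_jC}\;\bar\theta,\qquad
\Big|\sum_j\ip{\zeta_j}{x_i-u_j}\Big|\le3R\sqrt C\;\bar\theta\le3C\bar\theta .
\]
Since $f_j(u_j)\le c_j(\tilde w_j)$, identity~\eqref{eq:G} with $v=x_i$ and~\eqref{eq:Gfinal} give $\sum_jf_j(u_j)-f^*\le5C\bar\theta$. In the other direction, \eqref{eq:kkt} gives $\sum_jf_j(u_j)-f^*\ge\sum_j\ip{\zeta_j}{u_j-x_i}\ge-3C\bar\theta$. Finally $\bar\theta\le3\lambda^t$ by~\eqref{eq:theta}, and~\eqref{eq:main} follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

(i) We have $\kappa_i|\xi_i-a_i|^2\le\rho_i^2\le\bar M/\gamma^2$, which is bounded by~\eqref{eq:M}. Suppose that $x_i(t)\to x$ along a subsequence. Then the points $u_j$ in~\eqref{eq:main} also tend to $x$, and lower semicontinuity gives $f(x)\le f^*$. So every limit point of the bounded sequence $x_i(t)$ lies in $X^*$.

(ii) The points $x_i(t)$ and $u_j$ stay in a bounded set, on which finite convex functions are Lipschitz. The claim follows from~\eqref{eq:main}.

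(iii) This follows from (i) and (ii).

(iv) Strong convexity and~\eqref{eq:Gfinal} give
\[
\tfrac{c_0}2|u_j-x^*|^2\le f_j(u_j)-f_j(x^*)-\ip{\zeta_j}{u_j-x^*}\le G_j(\tilde w_j)\le6C\lambda^t .
\]
It remains to add the first bound in~\eqref{eq:main}. \qed

\end{document}
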